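# Expected Hypervolume Improvement Is a Polylogarithmic-Time Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Each iteration of multi-objective Bayesian optimization evaluates the expected hypervolume improvement (EHVI) of many candidates against one front of $n$ points in $m$ objectives. Deng et al. (2025) reduced each evaluation to a hypervolume computation, which costs $O(n\log n)$ for $m\le3$ and $\tilde O(n^{m/3})$ otherwise. We show that, for fixed $m$, the polynomial dependence on $n$ can be removed from the evaluations. Our main results are: (1) after $\tilde O(n^{\lfloor m/2\rfloor}L^m)$ preprocessing, the EHVI of any candidate is obtained to $L$ significant bits in time polynomial in $L$, $\log n$ and the logarithm of the inverse normalized answer; (2) the exponent $\lfloor m/2\rfloor$ is optimal for every $m\ge4$, unconditionally for subtraction-free schemes and, under the clique hypothesis, for combinatorial algorithms; and (3) near-linear preprocessing suffices for a randomized $(1\pm\varepsilon)$-approximation of the batch criterion qEHVI, at a cost polynomial in the batch size.

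## Introduction

Multi-objective Bayesian optimization (MOBO) chooses its next experiment by maximizing an acquisition function, often EHVI (Emmerich, Giannakoglou, and Naujoks 2006). The cost of EHVI has long restricted its use. Box decomposition methods add up $O(n^k)$ terms per candidate (Yang et al. 2019), where throughout this paper
$$k=\lfloor m/2\rfloor .$$
Deng et al. (2025) showed that EHVI becomes an ordinary hypervolume improvement (HVI) after a monotone deformation of each axis. With the algorithm of Chan (2013), this gives $\tilde O(n^{m/3})$ time per candidate for $m\geq4$.

Their reduction can be reversed, so a single evaluation is as hard as a hypervolume computation. An optimizer, however, makes many evaluations against the same front, and a monotone deformation never changes the combinatorial structure of that front. This raises two questions. How much of the work can be shared between candidates? In particular, can the $n^{m/3}$ cost be paid only once?

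We show that almost all of the work can be shared, and that the price of sharing is $n^k$ rather than $n^{m/3}$. Table 1 gives the comparison. The parameter $\lambda$ is the number of leading zero bits of the normalized answer (Definition 2).

| Method | Guarantee | Preprocessing | Time per evaluation |
|---|---|---|---|
| Yang et al. (2019) | exact | $\tilde O(n^k)$ | $O(n^k)$ |
| Deng et al. (2025) | exact | none | $\tilde O(n+n^{m/3})$ |
| Theorem 1 | relative error $2^{-L}$ | $\tilde O(n^kL^m)$ | $\mathrm{poly}(L,\lambda,\log n)$ |
| Theorem 3 | relative error $\varepsilon$, randomized, batch size $q$ | $\tilde O(n)$ | $\mathrm{poly}(q,1/\varepsilon,\lambda,\log n)$ |
| Theorems 4, 5 | lower bounds | $n^{k-o(1)}/T^5$ | $T$ |

Table 1: Complexities for constant $m$. The symbol $\tilde O$ suppresses powers of $\log n$.

Our contributions are the following.

- We build one table from the front that answers EHVI queries for all means and variances, with a relative error guarantee (**Theorem 1**). It also gives derivatives, and a cheaper table suffices when the variances are bounded below (**Corollaries 1–2**).
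- We obtain a similar result for qEHVI with constant $q$, with no dependence on the conditioning of the batch (**Theorem 2**). For unrestricted $q$ we give a relative approximation that avoids both the box decomposition and the $2^q$ terms (**Theorem 3**).
- We prove that the exponent $k$ is optimal in two settings. In both, allowing query time $T$ saves at most about a factor $T^5$ (**Theorems 4–5**).

## Background

### HVI and EHVI

We maximize $m\ge2$ objectives with reference point $\mathbf 0$. The front $A\subset(0,\infty)^m$ has at most $n\geq 2$ points, and its nondominated region is
$$\Psi=[0,\infty)^m\setminus\bigcup_{\mathbf a\in A}[\mathbf 0,\mathbf a].$$
We write $\phi$ and $Q$ for the standard normal density and upper tail, and $[n]=\{1,\dots,n\}$. As in Deng et al. (2025), $m$ is constant, different objectives are independent, and real arithmetic, elementary functions and $Q$ have unit cost.

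**Definition 1** (HVI, EHVI, qEHVI). *$\mathrm{HVI}(B,A)$ is the volume of $\Psi\cap\bigcup_{\mathbf y\in B}[\mathbf0,\mathbf y]$. Its expectation for a jointly Gaussian batch $B=\{\mathbf y^{(1)},\dots,\mathbf y^{(q)}\}$ with nonsingular covariance is* qEHVI. *The case $q=1$ is* EHVI.

Let $S_j(w)=Q((w-\mu_j)/\sigma_j)$ be the survival function of objective $j$. For a batch, let $S_{I,j}(w)=\Pr[y^{(i)}_j\ge w\text{ for all }i\in I]$. Fubini's theorem gives the identities behind the two theorems of Deng et al. (2025):
$$\mathrm{EHVI}=\int_\Psi\prod_jS_j(w_j)\,d\mathbf w,\tag{1}$$
$$q\mathrm{EHVI}=\int_\Psi\Pr[\exists i:\mathbf y^{(i)}\ge\mathbf w]\,d\mathbf w=\sum_{\emptyset\ne I\subseteq[q]}(-1)^{|I|+1}\int_\Psi\prod_jS_{I,j}(w_j)\,d\mathbf w.\tag{2}$$

**Definition 2** (Depth). *Let $E$ be the value of* EHVI *or* qEHVI. *For one candidate put $V=\prod_j\int_0^\infty S_j$, its* EHVI *against the empty front. For a batch, $V$ is the sum of these values. The depth of the query is $\lambda=\log_2(V/E)\ge0$.*

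The depth is small for candidates near the front. If some $\mathbf w\in\Psi$ satisfies $\mathbf w\le\boldsymbol\mu+z\boldsymbol\sigma$, then integrating (1) over the orthant above $\mathbf w$ gives $\lambda\le\sum_j\log_2(1+|\mu_j|/\sigma_j)+O(1+z^2)$.

### Box Decomposition

Decompositions of the following kind are known (Kaplan et al. 2008; Lacour, Klamroth, and Fonseca 2017; Yang et al. 2019). We derive the form that we need.

**Lemma 1.** *Up to a null set, $\Psi$ is a disjoint union of $O(n^k)$ boxes, computable in $\tilde O(n^k)$ time. Their endpoints on axis $j$ are $0$, $\infty$, or $j$-th coordinates of points of $A$.*

*Proof.* Break ties by an infinitesimal perturbation. For each $j$, add a dummy point with $j$-th coordinate $0$ and all others $\infty$. The closure $\overline\Psi$ consists of the vectors that no point exceeds strictly in every coordinate. It has $O(n^k)$ minimal elements, which can be listed in $\tilde O(n^k)$ time (Boissonnat et al. 1998; Kaplan et al. 2008).

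For a minimal element $\mathbf l$ and each $j$, there is a unique point $\mathbf a^j$ with $a^j_j=l_j$ and $a^j_i>l_i$ for $i\ne j$. Given $\mathbf w\in\overline\Psi$, lower its coordinates in the order $1,\dots,m$, each as far as $\overline\Psi$ allows. The result is minimal, and it equals $\mathbf l$ exactly when step $j$ is stopped by $\mathbf a^j$ for every $j$. This happens if and only if $l_i\le w_i<\min_{j<i}a^j_i$ for all $i$, which defines a box. □

### Related Works

Emmerich (2026a) extends the representation of Deng et al. to weighted, cone-based and truncated criteria. The recent account by Emmerich (2026b) still lists $\tilde O(n^{m/3})$ as the best hypervolume bound for $m\ge4$. Daulton, Balandat, and Bakshy (2020, 2021) reuse box decompositions in Monte Carlo estimators, but scan the boxes at every evaluation. Their 2021 method is polynomial in $q$, without a relative error guarantee. Ament et al. (2023) show why accuracy for very small acquisition values matters. Bringmann et al. (2025) approximate the volume of a union of boxes in near-linear time, which does not give relative accuracy for its complement.

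Our tools have several sources. Kaplan et al. (2008) use orthant decompositions for colored range counting. Range sums with polynomial weights appear in Schmidt and Shahabi (2002) and Zhang, Tsotras, and Gunopulos (2002), and Lemma 2 is a variant of these techniques. Local expansions of Gaussians underlie the fast Gauss transform (Greengard and Strain 1991). The lower bounds start from the encoding of cliques by boxes (Chan 2010) and of intervals by pairs of coordinates (Bringmann 2013). Related reductions for dynamic measure problems are due to Dallant and Iacono (2022).

## EHVI As a Table Lookup

This section proves the main upper bound and two consequences.

**Theorem 1.** *Given $A$ and an integer $L\ge1$, a table can be built in $\tilde O(n^kL^m)$ time and space with the following property. For every $\boldsymbol\mu\in\mathbb R^m$ and $\boldsymbol\sigma>\mathbf0$, a deterministic algorithm returns $\hat E$ with*
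$$|\hat E-\mathrm{EHVI}|\le2^{-L}\,\mathrm{EHVI}$$
*in time $O(L^m(L+\lambda)^m\log^{m+1}n)$. Additive error $2^{-L}V$ takes time $O(L^{2m}\log^{m+1}n)$ at any depth. The exact value of $\mathrm{HVI}(\{\mathbf y\},A)$ takes time $O(\log^{m+1}n)$.*

The proof has a combinatorial part and an analytic part. Call a function on $[0,\infty)$ *$(p,D)$-simple* if it has bounded support and consists of at most $p$ polynomial pieces of degree at most $D$.

**Lemma 2.** *After $\tilde O(n^k(D+1)^m)$ preprocessing, $\int_\Psi\prod_jg_j(w_j)\,d\mathbf w$ can be computed exactly in time $O(p^m(D+1)^m\log^{m+1}n)$ for any $p$ and any $(p,D)$-simple $g_1,\dots,g_m$.*

*Proof.* Fix an axis. The coordinates of $A$ cut $[0,\infty)$ into half-open intervals. Make them the leaves of a balanced binary tree, and identify each node with the union of its leaves. For a bounded node $v$, put $\psi_{v,d}(w)=((w-\min v)/|v|)^d$.

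We construct sparse vectors $\alpha(J)$ and $\beta(g)$ such that
$$\int_Jg=\langle\alpha(J),\beta(g)\rangle\tag{3}$$
whenever $g$ is simple and the interval $J$ is a union of leaves. Unspecified entries are zero.

Set $\alpha(J)_{u,*}=1$ for each maximal node $u\subseteq J$. For each bounded node $v$ that meets $J$ without being contained in it, set $\alpha(J)_{v,d}=\int_{J\cap v}\psi_{v,d}$ for $0\le d\le D$. This involves $O(\log n)$ nodes.

Call a leaf *special* if it is unbounded or contains a breakpoint of $g$. Let $\mathcal P$ consist of the special leaves and the maximal nodes containing no special leaf. These nodes partition the axis. On each nonspecial $v\in\mathcal P$, the function $g$ is one polynomial, and we define its entries by $g=\sum_d\beta(g)_{v,d}\psi_{v,d}$. For each node $u$ containing a member of $\mathcal P$, set $\beta(g)_{u,*}=\int_ug$. This involves $O(p\log n)$ nodes and takes $O(p(D+1)^2\log n)$ time.

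To check (3), consider the members of $\mathcal P$ that meet $J$. Each one contained in $J$ lies in exactly one maximal node of $J$, so the $*$-entries contribute precisely the integral over these members. Any other member $v$ is not a leaf, hence not special, and its entries contribute $\int_{J\cap v}g$. This proves (3).

Now store the nonzero entries of the tensor
$$\mathcal T=\sum_{J_1\times\dots\times J_m}\alpha(J_1)\otimes\dots\otimes\alpha(J_m),$$
where the sum runs over the boxes of Lemma 1. Use a search tree keyed by $m$-tuples of nodes. By (3),
$$\int_\Psi\prod_jg_j(w_j)\,d\mathbf w=\langle\mathcal T,\beta(g_1)\otimes\dots\otimes\beta(g_m)\rangle.\tag{4}$$
The right side involves $O((p\log n)^m)$ keys. Each is found in $O(\log n)$ time and holds at most $(D+2)^m$ entries. □

The next lemma gives pointwise relative accuracy with a degree that does not depend on how far into the tail we go. This is why one table serves queries of every depth.

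**Lemma 3.** *Let $S(w)=Q((w-\mu)/\sigma)$, and let $D\ge4$ and $s\ge1$ be integers. In $O(D(D+s))$ time one can find a cutoff $w^*$ and an $(O(D+s),D)$-simple function $g$, vanishing beyond $w^*$, such that*
$$|g-S|\le13\cdot2^{-D}S\ \text{ on }[0,w^*),\qquad\int_{w^*}^\infty S\le2^{-s}\int_0^\infty S.$$

*Proof.* Use the variable $t=(w-\mu)/\sigma$, which starts at $t_0=-\mu/\sigma$. The hazard rate $\eta=\phi/Q$ is increasing. The standard Mills ratio bounds give $\eta(t)\le1+t_+$ for all $t$, and $\eta(t)\ge(1+t)/3$ for $t\ge0$.

Let $h=1/(2(1+t_+))$. We claim that $|Q(t+\zeta)|\le6Q(t)$ for complex $|\zeta|\le2h$. For $t\ge0$, we have $|\phi(t+\zeta)|\le e^{3/2}\phi(t)$ on this disk. Hence
$$|Q(t+\zeta)-Q(t)|\le2h\,e^{3/2}\phi(t)\le e^{3/2}Q(t).$$
For $t<0$, the claim follows from $|\phi(t+\zeta)|<1$ and $Q(t)\ge1/2$.

By Cauchy's estimate, the degree-$D$ Taylor polynomial at $t$ has error at most $6\cdot2^{-D}Q(t)$ on $[t,t+h]$. Since $\int_t^{t+h}\eta\le3/4$, we have $Q\ge e^{-3/4}Q(t)$ on this interval. The relative error is therefore at most $13\cdot2^{-D}$. The Hermite recurrence gives the coefficients in $O(D)$ time.

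If $t_0<-D$, use the constant $1$ on $[t_0,-D)$, where its relative error is at most $2^{-D}$. From $\max\{t_0,-D\}$, advance by steps $t\mapsto t+h$ and use the Taylor polynomial on each step. After $O(D)$ steps we have $t\ge0$. Every further step multiplies $Q$ by at most $e^{-1/6}$, so $5s$ more steps reach a point $t^*$ with $Q(t^*)\le2^{-s}Q(t_0)$.

As $\eta$ is increasing, $Q(t^*+x)/Q(t^*)\le Q(t_0+x)/Q(t_0)$ for $x\ge0$. Integrating over $x$ proves the tail bound for $w^*=\mu+\sigma t^*$. □

*Proof of Theorem 1.* Choose $D=L+O(1)$ with $(1+13\cdot2^{-D})^m-1\le2^{-L-1}$, and build the table of Lemma 2.

Given a query and an integer $s$, apply Lemma 3 to each $S_j$ and let $\hat E_s$ be the value of (4). Let $E_s$ be the integral (1) restricted to $w_j<w_j^*$ for all $j$. Then
$$|\hat E_s-E_s|\le2^{-L-1}E_s,\qquad0\le E-E_s\le m2^{-s}V.$$
Taking $s=L+O(1)$ proves the additive statement.

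For relative error, double $s$ until $m2^{-s}V\le2^{-L-2}\hat E_s$. Since $\hat E_s\le2E$, the total error is then at most $2^{-L}E$. The test succeeds once $s\ge L+\lambda+4+\log_2m$, because then $\hat E_s\ge E/4$. Lemma 2 with $p=O(L+\lambda)$ gives the running time.

For HVI, take $g_j=\mathbf1_{[0,y_j)}$, which uses no entries of positive degree. □

**Corollary 1.** *Consider a partial derivative of* EHVI *of fixed order in $(\boldsymbol\mu,\boldsymbol\sigma)$, multiplied by $\sigma_j$ once for each differentiation in $\mu_j$ or $\sigma_j$. After $\tilde O(n^kL^m)$ preprocessing, it can be computed to additive error $2^{-L}\prod_j((\mu_j)_++\sigma_j)$ in time $O(L^{2m}\log^{m+1}n)$.*

*Proof.* Differentiate under the integral in (1). Each differentiated factor becomes a fixed polynomial in $t$ times $\phi(t)$. This function is bounded on the strip $|\mathrm{Im}\,t|\le1$, and its absolute integral outside $[-D,D]$ is $O(2^{-D})$. Taylor polynomials of degree $D$ on steps of length $1/2$ therefore approximate it with $L^1(dw)$ error $O(D2^{-D}\sigma_j)$.

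Use Lemma 3 with $s=D$ for the other factors. Every factor has $L^1$ norm $O((\mu_j)_++\sigma_j)$, so Lemma 2 with $D=O(L)$ completes the proof. □

**Corollary 2.** *Suppose that $A\subset(0,1]^m$ and that all queries have $\sigma_j\ge1/R$ for an integer $R\geq1$. After $O((RL)^m)$ hypervolume computations on $n$ points,* EHVI *can be evaluated to additive error $2^{-L}$ in $O((RL)^m)$ time and space.*

*Proof.* EHVI equals $V$ minus the integral of $\prod_jS_j$ over the dominated region, which lies in $[0,1]^m$. Cut $[0,1]$ into $2R$ equal intervals. Since $|Q|\le2$ on the strip $|\mathrm{Im}\,t|\le1$, a Taylor polynomial of degree $D$ approximates $S_j$ within $2^{1-D}$ on each interval.

With $D=L+O(1)$, it suffices to store the integrals of $\prod_jg_j$ over the dominated region, where each $g_j$ is $(w-\min J)^d\mathbf1_J(w)$ for one such interval $J$ and some $d\le D$. By the change of variables of Deng et al. (2025), each integral is the hypervolume of the image of $A$ under the nondecreasing maps $w\mapsto\int_0^wg_j$. □

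Three remarks follow.

- For $m=2,3$ the preprocessing is near-linear. Scoring $N$ candidates at polylogarithmic precision and depth costs $\tilde O(n+N)$, compared with order $nN$ for earlier methods.
- Relative error in EHVI is additive error in its logarithm. Theorem 1 thus covers LogEHVI, one of the directions left open by Deng et al.
- The sum (4) has bounded cancellation. All entries of $\mathcal T$ are nonnegative. By the Cauchy estimate above, $\sum_d|\beta(g_j)_{v,d}|\le26S_j$ throughout $v$. The absolute values of the terms in (4) therefore add up to at most $26^mE$. In contrast, subtracting a hypervolume from $V$ loses $\lambda$ bits.

## qEHVI As a Query

This section treats batches, first at high precision for constant $q$ and then approximately for all $q$. Let $\mu_{ij}$ and $\sigma_{ij}$ be the mean and standard deviation of $y_j^{(i)}$.

**Theorem 2.** *Let $q$ be constant. After $\tilde O(n^kL^m)$ preprocessing, the* qEHVI *of any batch can be computed to additive error $2^{-L}\sum_i\prod_j((\mu_{ij})_++\sigma_{ij})$. This takes $O(L^m\log^{m+1}n)$ operations and $O(L)$ evaluations of normal distribution functions of dimension at most $q$. The constants do not depend on the covariances.*

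Uniformity in the covariances matters because nearby candidates make them almost singular.

*Proof.* Let $Y\in\mathbb R^q$ be a nonsingular Gaussian vector and $S_I(w)=\Pr[Y_i\ge w\text{ for all }i\in I]$. We claim that $S_I$ is uniformly within $O(2^{-D})$ of a function with $O(1)$ polynomial pieces of degree at most $2D+2$, with constants depending only on $q$. We use induction on $|I|$, starting from $S_\emptyset=1$.

Let $Y_I$ have mean $\boldsymbol\nu$ and covariance $\Sigma=CC^\top$. Put
$$\mathbf p(w)=C^{-1}(w\mathbf1-\boldsymbol\nu),\qquad J=\{w:\|\mathbf p(w)\|^2\le2D\}.$$
The set $J$ is a compact interval, possibly empty.

*Inside $J$.* Parametrize $J$ affinely by $\tau\in[-1,1]$, so that $\mathbf p=\mathbf p_0+\tau\mathbf u$ with $\|\mathbf u\|^2\le2D$. Then $S_I$ is the integral of the standard Gaussian density at $\mathbf x+\mathbf p_0+\tau\mathbf u$ over the fixed cone $\{\mathbf x:C\mathbf x\ge\mathbf0\}$. This is an entire function of $\tau$ with modulus at most $\exp(\|\mathbf u\|^2(\mathrm{Im}\,\tau)^2/2)$.

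On the Bernstein ellipse of parameter $2$ we have $|\mathrm{Im}\,\tau|\le3/4$, so the modulus is at most $2^D$. A function analytic and bounded by $M$ in this ellipse is within $4M2^{-d}$ of its degree-$d$ Chebyshev interpolant (Trefethen 2013, Theorem 8.2). Degree $2D+2$ thus gives error at most $2^{-D}$.

*Outside $J$.* The vector $\boldsymbol\xi(w)=\Sigma^{-1}(w\mathbf1-\boldsymbol\nu)$ is affine in $w$. Split $\mathbb R\setminus J$ into $O(1)$ intervals on which $I^+=\{i:\xi_i\ge0\}$ and $I^-=I\setminus I^+$ are constant.

Consider the event that $Y_i\ge w$ for $i\in I^+$ and $Y_i<w$ for $i\in I^-$. It implies $\boldsymbol\xi^\top(Y_I-\boldsymbol\nu)\ge\|\mathbf p\|^2$, and the left side is a centered Gaussian of variance $\|\mathbf p\|^2$. The event therefore has probability at most $Q(\|\mathbf p\|)\le e^{-D}$. By inclusion–exclusion, its probability is
$$\sum_{K\subseteq I^-}(-1)^{|K|}S_{I^+\cup K}(w).$$
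The term $K=I^-$ is $\pm S_I$, and all other terms involve proper subsets of $I$. The claim follows by induction.

For each $I$ in (2), choose $i\in I$. Apply the claim to $S_{I,j}$, and set the approximation to zero beyond $(\mu_{ij})_++D\sigma_{ij}$. Since $S_{I,j}\le S_{\{i\},j}$, the $L^1$ error is $O(D2^{-D})((\mu_{ij})_++\sigma_{ij})$, while $\|S_{I,j}\|_1\le(\mu_{ij})_++\sigma_{ij}$. Lemma 2 with $p=O(1)$ and $D=O(L)$ now evaluates every term of (2) to the required accuracy. □

In the next theorem $q$ is not constant. We also charge unit cost for drawing a uniform or truncated univariate normal variable, and for inverting the scalar expected improvement $w\mapsto\int_w^\infty S$.

**Theorem 3.** *After $\tilde O(n)$ preprocessing, for any batch and any $\varepsilon\in(0,1)$,* qEHVI *can be estimated within a factor $1\pm\varepsilon$ with probability at least $3/4$, in time*
$$O\Big(\big(q(\lambda+\log(2q/\varepsilon))^m+q^3\varepsilon^{-2}\big)\log^mn\Big).$$

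*Proof.* Build a range tree that tests membership in $\Psi$ in $O(\log^mn)$ time. Let $E_i$ and $V_i$ be the values of Definition 2 for candidate $i$ alone. Then $E\le\sum_iE_i\le qE$.

For candidate $i$, change variables to
$$u_j=\int_{w_j}^\infty S_{\{i\},j}\Big/\int_0^\infty S_{\{i\},j}.$$
This sends the measure $\Pr[\mathbf y^{(i)}\ge\mathbf w]\,d\mathbf w$ to $V_i\,d\mathbf u$. It sends $\Psi$ to a downward closed set $\Delta_i\subseteq(0,1]^m$ with $V_i|\Delta_i|=E_i$.

Let $\Omega_i$ be the union of those cells $\prod_j(2^{-h_j},2^{1-h_j}]$, $\mathbf h\in[s]^m$, whose lower corner lies in $\Delta_i$. Downward closure gives
$$\Delta_i\cap(2^{-s},1]^m\subseteq\Omega_i\subseteq2\Delta_i.$$
Hence $\Gamma=\sum_iV_i|\Omega_i|$ satisfies $E-m2^{-s}V\le\Gamma\le2^mqE$. Double $s$ until $m2^{-s}V\le\varepsilon\Gamma/(2^{m+1}q)$. This stops at $s=O(\lambda+\log(2q/\varepsilon))$ and ensures $m2^{-s}V\le\varepsilon E/2$.

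We now use the coverage estimator of Karp, Luby, and Madras (1989). Choose $i$ with probability $V_i|\Omega_i|/\Gamma$, choose $\mathbf u$ uniformly in $\Omega_i$, and recover $\mathbf w$. Draw the batch conditionally on $\mathbf y^{(i)}\ge\mathbf w$, and return
$$X=\frac{\Gamma\,\mathbf1_\Psi(\mathbf w)}{\#\{l:\mathbf y^{(l)}\ge\mathbf w\}}.$$
If each $\Omega_i$ contained $\Delta_i$, then $\mathbb EX$ would be the first integral in (2). The omitted parts contribute at most $m2^{-s}V$, so $(1-\varepsilon/2)E\le\mathbb EX\le E$.

Moreover, $0\le X\le2^mqE$, so $\mathrm{Var}\,X\le2^mqE^2$. By Chebyshev's inequality, the mean of $\lceil2^{m+4}q/\varepsilon^2\rceil$ samples is sufficient. A cell is chosen in constant time from an alias table. After $O(q^3)$ work for Cholesky factors, each conditional batch costs $O(q^2)$: for each objective, draw $y_j^{(i)}$ from its truncated law and draw the other candidates by Gaussian conditioning. □

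## The Price of Fast Queries

Theorem 3 and Corollary 2 avoid the $n^k$ preprocessing by giving up high precision or small variances. This section shows that the cost is necessary when both are required. For $m=2,3$ it is already near-linear, so assume $m\ge4$ and put
$$b=\lfloor k/2\rfloor,\qquad c=\min\{b,2\},\qquad\kappa=ck/b\le5.$$

Our first model extends the semigroup model of range searching (Chazelle 1990) by allowing products. It treats the lengths along each axis as variables, which is exactly the freedom that the deformation of Deng et al. uses.

**Definition 3** (Subtraction-free scheme). *Let $A\subseteq[n]^m$ with $|A|\le n$. A cell $\mathbf x\in[n]^m$ is free if no $\mathbf a\in A$ satisfies $\mathbf x\le\mathbf a$. Give the $i$-th interval of axis $j$ a variable length $\ell_{j,i}$. The* HVI *of the grid point $\mathbf y$, which is its* EHVI *in the limit of zero variance, is*
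$$H_{\mathbf y}=\sum_{\mathbf x\le\mathbf y,\ \mathbf x\text{ free}}\ \prod_j\ell_{j,x_j}.$$
*A scheme of size $M\ge1$ and cost $T\ge1$ stores at most $M$ arbitrary polynomials with nonnegative coefficients. Every nonzero $H_{\mathbf y}$ must be obtainable from them, the variables and positive constants by at most $T$ additions and multiplications.*

Computing the stored polynomials and deciding how to combine them are free of charge.

**Theorem 4.** *(a) For every $A$ and $X\ge1$, there is a scheme of size $O(n+n^k\log^mn/X)$ and cost $O(X\log^{m+1}n)$.*

*(b) For all large $n$ and all $T$, there is a set $A$ for which every scheme of cost $T$ has size*
$$\Omega\!\left(\frac{n^k}{T^{\kappa}\log^{3k}n}\right).$$

Our second bound allows subtraction and concerns Gaussian queries with positive variances.

**Theorem 5.** *Suppose that, after $O(n^\pi)$ preprocessing time,* EHVI *queries of depth $O(\log n)$ can be answered with relative error $n^{-m-1}$ in time $O(n^\tau)$, where $\pi\ge1$, $\tau\geq0$ and $\pi+\kappa\tau<k$. Then, by a combinatorial reduction, $(k+b)$-cliques in $n$-vertex graphs can be detected in time $O(n^{k+b-\delta})$ for some $\delta>0$.*

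The combinatorial clique hypothesis asserts that no algorithm avoiding fast matrix multiplication achieves such a running time (see Abboud, Backurs, and Vassilevska Williams 2015). Both theorems use one construction, in which each of $k$ query coordinates selects a vertex of a graph.

### A Front That Encodes Common Neighborhoods

Take a graph with vertex classes $Z_1,\dots,Z_k$, each a copy of $[N]$, and $B_1,\dots,B_b$, each a copy of $[U]$ with $U\ge2$. For $\mathbf z\in\prod_jZ_j$, let $\mathcal C(\mathbf z)$ be the set of cliques $\mathbf e\in\prod_hB_h$ all of whose vertices are adjacent to every $z_j$.

We use $k$ *data axes* and $k$ *control axes*. If $m$ is odd, all points and queries have coordinate $1$ on the remaining axis.

A position $x_j$ on a data axis is a pair (block, offset) in $[U]\times[N]$, ordered lexicographically. Axes $2h-1$ and $2h$ form pair $h$, for $h\le b$. If $k$ is odd, data axis $k$ is unpaired and has only block $1$. Put $h(j)=\min\{\lceil j/2\rceil,b\}$. For $e\in[U]$, let $\mathrm{bl}_j(e)$ be $e$ on the first axis of a pair, $U+1-e$ on the second, and $1$ on the unpaired axis.

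Positions on control axis $j$ are numbered $\theta_j=2N,\dots,1$ from the origin outward. Thus a condition $\theta_j\ge\theta$ is an upper bound on the coordinate. Define the conditions
$$\mathsf P_h(e):\quad\mathrm{block}(x_{2h-1})\le e\ \text{ and }\ \mathrm{block}(x_{2h})\le U+1-e,$$
$$\mathsf F_j(e,z):\quad\mathsf P_{h(j)}(e)\ \text{ and }\ x_j\le(\mathrm{bl}_j(e),z).$$

A conjunction of upper bounds describes the cells dominated by one point, whose unconstrained coordinates are the outermost positions. Let $A$ contain a point for each of the following conjunctions.

1. $\mathrm{block}(x_{2h-1})\le e$ and $\mathrm{block}(x_{2h})\le U-e$, for all $h$ and $1\le e<U$.
2. $\mathsf P_h(e)\wedge\mathsf P_{h'}(e')$, for $h\ne h'$ and nonadjacent $e\in B_h$, $e'\in B_{h'}$.
3. $\mathsf F_j(e,z)\wedge(\theta_j\ge2z)$, for all $j$, $e\in B_{h(j)}$ and $z\in Z_j$.
4. $\mathsf F_j(e,z)\wedge\mathsf P_{h'}(e')\wedge(\theta_j\ge2z-1)$, for all such $j,e,z$ and all $e'\in B_{h'}$ not adjacent to $z$. When $h'=h(j)$, only $e'=e$ is used.

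There are $O(NU^c)$ points. We take $N=\lfloor n/(C_0U^c)\rfloor$, with a constant $C_0$ large enough that the numbers of points, vertices and positions per axis are at most $n$.

A cell avoids type 1 exactly when the two blocks of every pair add up to at least $U+1$. Call pair $h$ *tight with label $e$* if its blocks are $(e,U+1-e)$. On cells avoiding type 1, $\mathsf P_h(e)$ holds exactly when pair $h$ is tight with label $e$.

**Lemma 4.** *Suppose that all pairs of a cell are tight, with labels $\mathbf e$, and let $o_j$ be its offsets. The cell avoids type 2 if and only if $\mathbf e$ is a clique. It avoids the points of types 3 and 4 with index $j$:*

- *at $\theta_j=2z$, if and only if $o_j>z$;*
- *at $\theta_j=2z-1$, if and only if either $o_j>z$, or $o_j=z$ and $z\in Z_j$ is adjacent to all of $\mathbf e$.*

*Proof.* The first statement is immediate. On such a cell, $\mathsf F_j(e,z')$ means $e=e_{h(j)}$ and $o_j\le z'$. At $\theta_j=2z$, the active points have $z'\le z$, and type 3 covers all offsets up to $z$. At $\theta_j=2z-1$, type 3 covers the offsets up to $z-1$. Type 4 then covers no offset above $z$, and covers offset $z$ exactly when $z$ has a non-neighbor in $\mathbf e$. □

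### Proof of Theorem 4

**(a)** Use Lemma 2 with $D=0$, the grid intervals as leaves, and $g_j=\mathbf1_{[0,y_j)}$. Store the lengths of all tree nodes. Each entry of $\alpha$ or $\beta$ is $0$, $1$, or a sum of $O(\log n)$ such lengths, so (4) is subtraction-free. Store only those entries of $\mathcal T$ to which more than $X$ boxes contribute. There are $O(n^k\log^mn/X)$ of them. Any other entry can be recomputed in $O(X\log n)$ operations.

**(b)** We combine the lowest-degree argument of Jerrum and Snir (1982) with graphs that have no large complete bipartite subgraph, a classical tool for monotone lower bounds (Mehlhorn 1979).

Put $\gamma=\lceil3\log_2n\rceil$ and $\rho=2^{-kb-\binom b2}$. Choose $U=\Theta(T^{1/b}\log n)$ so that
$$\rho U^b/4>T(3\gamma)^b.\tag{5}$$
If this makes $N=0$, the claimed bound is $O(1)$ and there is nothing to prove.

*Step 1: choice of the graph.* Include each edge independently with probability $1/2$. The probability that some $\gamma$ vertices have $\gamma$ common neighbors is at most $n^{2\gamma}2^{-\gamma^2}\le n^{-\gamma}$.

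The fraction of pairs $(\mathbf z,\mathbf e)$ with $\mathbf e\in\mathcal C(\mathbf z)$ has mean $\rho$, so it is at least $\rho/2$ with probability at least $\rho/2$. For large $n$ we can therefore fix a graph in which this fraction is at least $\rho/2$ and any $\gamma$ vertices have fewer than $\gamma$ common neighbors. Call $\mathbf z$ *rich* if $|\mathcal C(\mathbf z)|\ge\rho U^b/4$. At least $\rho N^k/4$ tuples are rich.

*Step 2: extraction of a clique polynomial.* Give the variable of a data position the weight $4kN\cdot\mathrm{block}+\mathrm{offset}$, and that of a control position $\theta$ the weight $\theta$. Other variables have weight $0$. Let $\mathrm{in}(f)$ be the part of a polynomial $f$ of minimum total weight.

For a rich $\mathbf z$, let $\mathbf y(\mathbf z)$ have the outermost position on every data axis and position $2z_j-1$ on control axis $j$. Offsets and control positions contribute at most $3kN$ to the weight of a cell. So, among free cells, one whose pairs are all tight is lighter than any other.

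Every such cell below $\mathbf y(\mathbf z)$ has $\theta_j\ge2z_j-1$, and hence $o_j\ge z_j$ by Lemma 4. A cell with equality throughout is free exactly when its labels lie in $\mathcal C(\mathbf z)$. These cells are thus the terms of $\mathrm{in}(H_{\mathbf y(\mathbf z)})$.

Now replace each variable in block $e$ of axis $2h-1$ by a variable $Y_e$ for the vertex $e\in B_h$, and replace all other variables by $1$. Write $f^\circ$ for the image of $\mathrm{in}(f)$. Then
$$H^\circ_{\mathbf y(\mathbf z)}=P_{\mathbf z}:=\sum_{\mathbf e\in\mathcal C(\mathbf z)}\prod_hY_{e_h}.$$

The map $f\mapsto f^\circ$ does not depend on $\mathbf z$. For nonzero polynomials with nonnegative coefficients, $(fg)^\circ=f^\circ g^\circ$, and $(f+g)^\circ$ is one of $f^\circ$, $g^\circ$ and $f^\circ+g^\circ$. Hence $P_{\mathbf z}$ has a circuit with at most $T$ sum and product gates. Its inputs are positive constants, variables, and images of stored polynomials. Delete all inputs and gates that have no path to the output.

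*Step 3: every rich query uses a large stored polynomial.* Call a polynomial *fat* if it contains at least $\gamma$ distinct variables, and *thin* otherwise. By (5), $P_{\mathbf z}$ is fat. Suppose that all inputs of its circuit are thin.

Trace a monomial $\omega$ of $P_{\mathbf z}$ backward from the output. We maintain a fat gate $v$ and a factorization $\omega=\omega'\omega''$. Here $\omega'$ is a monomial of $v$, and $\omega''$ times any monomial of $v$ is a monomial of $P_{\mathbf z}$. Initially $\omega''=1$.

- At a sum gate, move to a fat child containing $\omega'$, if there is one.
- At a product gate, factor $\omega'$ into monomials of the two children. If a child is fat, move to it and absorb the other factor into $\omega''$.

The invariant is preserved because there is no cancellation. Since the inputs are thin, the trace stops at a gate $v$. Every variable of $\omega'$ then occurs in a thin child of $v$. Every variable of $\omega''$ is a common neighbor of all variables of $v$, because the monomials of $P_{\mathbf z}$ are cliques. There are fewer than $\gamma$ such neighbors, as $v$ is fat.

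So the variables of $\omega$ lie in a set of size below $3\gamma$ determined by $v$. It follows that $|\mathcal C(\mathbf z)|\le T(3\gamma)^b$, contradicting (5). Some input is therefore fat, and it must be the image of a stored polynomial.

*Step 4: a large stored polynomial serves few queries.* If a fat $f^\circ$ is an input for $\mathbf z$, all its variables occur in $P_{\mathbf z}$. Each $z_j$ is then one of their fewer than $\gamma$ common neighbors. Thus $f$ serves fewer than $\gamma^k$ rich tuples, and
$$M\ge\frac{\rho N^k}{4\gamma^k}=\Omega\!\left(\frac{n^k}{T^{ck/b}\log^{(c+1)k}n}\right).\qquad\square$$

### Proof of Theorem 5

Give all intervals length $1$. Let $f(\boldsymbol\theta)$ count the free cells with control positions $\boldsymbol\theta$. We claim that
$$|\mathcal C(\mathbf z)|=\sum_{\boldsymbol\epsilon\in\{0,1\}^k}(-1)^{\sum_j\epsilon_j}f(2\mathbf z-\mathbf1+\boldsymbol\epsilon).\tag{6}$$
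Fix data positions that avoid types 1 and 2. The indicator of being free is a product $\prod_j\chi_j(\theta_j)$, where $\chi_j$ accounts for the points of types 3 and 4 with index $j$. These positions contribute $\prod_j(\chi_j(2z_j-1)-\chi_j(2z_j))$ to the right side of (6).

If pair $h$ is not tight, then $\chi_{2h}\equiv1$ and the contribution vanishes. If all pairs are tight, Lemma 4 shows that the contribution is $1$ when the offsets are $\mathbf z$ and the labels lie in $\mathcal C(\mathbf z)$, and $0$ otherwise. This proves (6).

Each $f(\boldsymbol\theta)$ is an alternating sum of at most $2^k$ values $H_{\mathbf y}$ with outermost data positions. Each such value is an integer between $1$ and $n^m$, since a cell with outermost data positions is free.

Query EHVI with $\boldsymbol\mu=\mathbf y$ and $\sigma_j=n^{-m}$. Since $\|S_j-\mathbf1_{[0,y_j]}\|_1\le\sigma_j$, identity (1) gives $|\mathrm{EHVI}-H_{\mathbf y}|=O(1/n)$. The query has depth $O(\log n)$, and rounding its answer recovers $H_{\mathbf y}$ for large $n$. So $|\mathcal C(\mathbf z)|$ costs at most $4^k$ queries.

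Choose $u>\tau/b$ with $\pi+cku<k$, and put $U=\lceil n^u\rceil$. Then $N=\Theta(n^{1-cu})$ and $n^\pi=O(N^k)$. Given an $n$-vertex graph, take $k+b$ copies of its vertex set, and join copies of adjacent vertices. Split $k$ of the copies into groups of size $N$ and the others into groups of size $U$, padding with isolated vertices.

There are $O(n^{k+b}/(N^kU^b))$ ways to choose one group from each copy. For each choice, build and preprocess $A$. Then test whether $\mathcal C(\mathbf z)\ne\emptyset$ for every clique $\mathbf z$. This detects a $(k+b)$-clique if one exists, and costs $O(N^kn^\tau)$ per choice. The total is $O(n^{k+b-(bu-\tau)})$. □

We close the section with two remarks.

- For $m=4$, one evaluation costs $\tilde O(n^{4/3})$, but polylogarithmic queries require $n^{2-o(1)}$ preprocessing in both settings. The cost of one hypervolume computation does not pay for all candidates.
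- The exponent $\kappa$ does not grow with $m$. Even with $O(n^2)$ time per candidate, comparable to a Gaussian process prediction, the preprocessing exponent remains $m/2-O(1)$.

## Conclusion

We have studied EHVI as it is used in MOBO, where one front is queried many times. For fixed $m$, the cost of an evaluation can be made polylogarithmic in the size of the front. The required preprocessing has exponent exactly $\lfloor m/2\rfloor$ for subtraction-free schemes and, conditionally, for combinatorial algorithms. It becomes near-linear when a randomized relative approximation is enough, even for large batches.

These bounds are asymptotic. Their logarithmic factors grow exponentially with $m$, and we have not implemented the algorithms. The lower bounds do not exclude gains from fast matrix multiplication. It remains open to find the exact trade-off between $n^k/T^\kappa$ and $n^k/T$, and to decide whether the dependence on the depth in Theorem 1 is necessary.
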